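\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,bm}
\usepackage[authoryear]{natbib}
\usepackage{hyperref}

\newcommand{\mW}{\bm{W}}
\newcommand{\mP}{\bm{P}}
\newcommand{\mL}{\bm{L}}
\newcommand{\mB}{\bm{B}}
\newcommand{\mG}{\bm{\Gamma}}
\newcommand{\vd}{\bm{d}}
\newcommand{\ve}{\bm{e}}
\newcommand{\vh}{\bm{h}}
\newcommand{\vu}{\bm{u}}
\newcommand{\vv}{\bm{v}}
\newcommand{\vw}{\bm{w}}
\newcommand{\vx}{\bm{x}}
\newcommand{\vy}{\bm{y}}
\newcommand{\vnu}{\bm{\nu}}
\newcommand{\veps}{\bm{\epsilon}}
\newcommand{\trs}{^{\dagger}}

\begin{document}

\title{A Return to Rest Certifies Integration\\ in Recurrent Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\normalsize
We give a short proof of the characterization, due to Fanthomme and Monasson, of the linear Recurrent Neural Networks that integrate signals of arbitrary duration. A linear network that is not an exact integrator makes an error on every non-zero input. But if its loss vanishes on epochs longer than the rank $r$ of its weight matrix, there is a non-zero input on which it never errs, namely one that brings it back to rest. This argument involves no eigenvalue, polynomial or determinant, and holds whether or not the matrix is diagonalizable. The spectral form of the result is then read from a geometric series. For $D$ channels, the same argument gives the optimal epoch duration $r-D+2$. We also recover the integrators accessible from null weights, and the $D$-dimensional representation of the integrals by networks of rank $D$.
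\end{abstract}

\section{Introduction}
\label{sec:intro}

Recurrent neural networks (RNNs) are fitted on sequences of limited duration, and are then expected to run for much longer. Integration of a temporal signal is a natural task on which to ask whether this is justified, and it has a long history in neuroscience \citep{Seung}. For linear networks, \citet{FM} showed that a vanishing loss on epochs longer than the rank of the weight matrix guarantees exact integration at all times, and they described the solutions by conditions on the spectrum. This characterization (their Section 3.1) is the main theorem of their paper, and our subject. Later works have examined how such networks learn to integrate \citep{Bordelon}, and which solutions are selected when the epochs are too short for any guarantee \citep{CK22,CK23,Kamber}.

That finitely many values determine the impulse response of a linear system is classical. It appears in the theories of shift registers \citep{Massey}, of partial realizations \citep{Tether,GL} and of weighted automata \citep{Schutz,Paz}; see \citep{Kiefer} for a concise account. \citet{FM} rely on diagonalization and Lagrange interpolation. The shortest argument we know in the RNN literature is that of \citet[Section 4]{CK22}, who apply the Cayley--Hamilton theorem to a memoryless target.

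This note has three purposes. First, we prove the theorem by running the network on one well-chosen input, using the fact that \emph{the ideal integrator has no state other than its output}. Second, we remove the diagonalizability assumption and carry the proof over to several channels. Third, we give short derivations of the exact results on low-dimensional solutions that accompany the theorem in \citep{FM}. No result from the cited papers is used in the proofs.

Notation is set in Section~\ref{sec:model}. The theorem and its complete proof are in Section~\ref{sec:main}. The rest of Section~\ref{sec:linear} deals with null initial weights and multiple channels, and Section~\ref{sec:nonlinear} with general activations. We conclude in Section~\ref{sec:conclusion}. Examples and complements are gathered in the Appendices.

\section{Model and definitions}
\label{sec:model}

\paragraph{The network.}
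We use the model of \citet{FM}, with $n$ neurons, $D$ channels, non-zero encoders $\ve_c$ and decoders $\vd_c$ in $\mathbb{R}^n$, a real weight matrix $\mW$ and a componentwise activation $f$. The network starts at rest, $\vh_{-1}=\bm{0}$. For $t\geq 0$, its current, state and outputs are
\begin{equation}\label{eq:net}
\vnu_t=\mW\Big(\vh_{t-1}+\sum_{c=1}^D x_{c,t}\,\ve_c\Big),\qquad
\vh_t=f(\vnu_t),\qquad y_{c,t}=\vd_c\trs\vh_t\ ,
\end{equation}
where $\dagger$ denotes transposition.

\paragraph{The task.}
Each channel has a real scale $s_c$ and a real decay $\gamma_c$. Its target is $\overline{y}_{c,t}=s_c\sum_{k=0}^t\gamma_c^{\,t-k+1}x_{c,k}$, that is,
\begin{equation}\label{eq:target}
\overline{y}_{c,-1}=0,\qquad
\overline{y}_{c,t}=\gamma_c\,\big(\overline{y}_{c,t-1}+s_c\,x_{c,t}\big)\ .
\end{equation}
The network is a \textbf{generalizing integrator (GI)} if $y_{c,t}=\overline{y}_{c,t}$ for all channels, times and inputs.

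\paragraph{The loss.}
On epochs of duration $T\geq 1$, the loss is
\begin{equation}
\mathcal{L}_T(\mW)=\Big\langle\sum_{c=1}^D\sum_{t=0}^{T-1}(y_{c,t}-\overline{y}_{c,t})^2\Big\rangle\ ,
\end{equation}
where the average is over training inputs with finite second moments and arbitrary temporal correlations. For $D=1$ we assume, as in \citep{FM}, that $x_0\neq0$ with positive probability. For general $D$ we assume the same of every non-trivial linear combination of the $x_{c,0}$.

\section{Case of linear networks}
\label{sec:linear}

Here $f$ is the identity. Until Section~\ref{sec:multi} we take $D=1$ and drop the index $c$. The moments of $\mW$ are $\mu_q=\vd\trs\mW^q\ve$. When $\mW=\mP\,\mathrm{diag}(\lambda_1,\dots,\lambda_n)\,\mP^{-1}$ is diagonalizable over $\mathbb{C}$, we have $\mu_q=\sum_i g_i\lambda_i^q$ with $g_i=(\mP\trs\vd)_i(\mP^{-1}\ve)_i$.

\subsection{Characterization of generalizing integrators}
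\label{sec:main}

\paragraph{Theorem.}
\emph{Let $\mW$ be any real matrix of rank $r$, and let $T\geq r+1$. Then $\mathcal{L}_T(\mW)=0$ if and only if $\mW$ is a GI. If $\mW$ is diagonalizable, both properties are equivalent to}
\begin{equation}\label{eq:spectral}
\sum_{i\,:\,\lambda_i=\lambda} g_i=s\,\delta_{\lambda,\gamma}
\qquad\text{\emph{for every complex number} }\lambda\neq 0\ .
\end{equation}

The choice $T\geq n+1$ suits all matrices at once. For $n\geq 2$ the value zero is attained (Appendix~\ref{app:examples}), so the matrices described are exactly the global minima of the loss.

To prove the theorem, set $\epsilon_q=\mu_q-s\gamma^q$. Unrolling (\ref{eq:net}) gives
\begin{equation}\label{eq:error}
y_t-\overline{y}_t=\epsilon_1\,x_t+\epsilon_2\,x_{t-1}+\dots+\epsilon_{t+1}\,x_0\ ,
\end{equation}
so that $\mW$ is a GI exactly when all the $\epsilon_q$ vanish. A GI clearly has zero loss. Conversely, suppose that $\mathcal{L}_T(\mW)=0$ but that $\mW$ is not a GI, and let $\epsilon_m$ be the first non-zero coefficient.

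\paragraph{Every non-zero input produces an error.}
If $x_k$ is the first non-zero entry of an input, the error (\ref{eq:error}) at time $k+m-1$ is $\epsilon_m x_k\neq0$. In particular, training inputs with $x_0\neq 0$ produce an error at time $m-1$. As the loss vanishes, $m>T$. Hence, by (\ref{eq:error}), the outputs up to time $T-1$ are correct on all inputs.

\paragraph{Some non-zero input produces no error.}
The state $\vh_{T-1}$ depends linearly on the $T$ numbers $x_0,\dots,x_{T-1}$, and lies in the range of $\mW$, of dimension $r<T$. Some non-zero choice of these numbers therefore gives $\vh_{T-1}=\bm{0}$. Feed it to the network, followed by zeros. The output at time $T-1$ is correct, so $\overline{y}_{T-1}=y_{T-1}=0$. The network (\ref{eq:net}) and the target (\ref{eq:target}) are now both at rest, and they remain so. No error ever occurs, which is a contradiction.

\paragraph{Spectral form.}
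For diagonalizable $\mW$ and large $|z|$, summing geometric series gives
\begin{equation}\label{eq:series}
\sum_{q\geq1}\epsilon_q\,z^{-q}=\sum_i\frac{g_i\,\lambda_i}{z-\lambda_i}-\frac{s\,\gamma}{z-\gamma}\ .
\end{equation}
The left-hand side vanishes identically if and only if $\mW$ is a GI. The right-hand side does so if and only if all its residues vanish, which is (\ref{eq:spectral}). The theorem is proved. \hfill$\square$

\paragraph{Relation to earlier proofs.}
The duration $r+1$ is the classical one, and we claim only a shorter route to it. \citet{FM} average the loss into a quadratic form, show that the form is definite, diagonalize $\mW$, and build one interpolation polynomial per eigenvalue. The other standard arguments also start by passing from the loss to the moments. One then adjoins the target to the network as an extra neuron, and restricts to the range of $\mW$ to replace $n$ by $r$. After this, one either invokes Cayley--Hamilton and inducts on $q$, as \citet{CK22} do in their setting, or shows that a chain of reachable subspaces stabilizes and is invariant \citep{Kiefer}. Alternatively, one counts the zeros and poles of the series (\ref{eq:series}), as for Pad\'e approximants \citep{GL}, which for general $\mW$ calls for a bound on the degree of its resolvent. In the proof above, the passage from a finite epoch to all times uses two facts only: $T$ vectors in a space of dimension $r<T$ are dependent, and a convolution of two non-zero sequences has a non-zero first term. The second fact also takes care of the loss.

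These ingredients have precedents. Examining the first discrepancy is the idea of Theorem 1 of \citet{Massey}, which we regard as the closest earlier argument. The entries of our input are the coefficients of a linear relation among $\mW\ve,\dots,\mW^T\ve$, which is what Cayley--Hamilton is used to supply. Trajectories that return to rest are standard in linear systems theory \citep{Forney}, and \citet{Wieczynski} compares finite-state generators by means of a word that synchronizes both. The saving here comes from the observation that an input which resets the network resets the target too. There is then no joint system to construct and no recurrence to propagate.

\subsection{Case of null initial weights}
\label{sec:null}

We now recover the three manifolds of solutions found in \citep[Section 3.2]{FM}, without diagonalizing. Let $\ve,\vd$ be independent unit vectors, with overlap $\rho=\vd\trs\ve$, and assume $s\gamma\neq0$. Let $V$ be the plane they span, and $\mathcal{S}$ the $4$-dimensional space spanned by the matrices $\vu\vv\trs$ with $\vu,\vv\in V$. The loss is a polynomial in the moments, and
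\begin{equation*}
\frac{\partial\mu_q}{\partial\mW}=\sum_{j=0}^{q-1}\big((\mW\trs)^j\vd\big)\,\big(\mW^{q-1-j}\ve\big)\trs
\end{equation*}
belongs to $\mathcal{S}$ whenever $\mW$ does. As noted in \citep{FM}, Gradient Descent on $\mW$ started from $\bm{0}$ thus stays in $\mathcal{S}$, where $r\leq2$. By the theorem, the zeros of $\mathcal{L}_T$ in $\mathcal{S}$ are the GIs of $\mathcal{S}$ as soon as $T\geq3$.

\paragraph{Solutions of rank one.}
A rank-one matrix of $\mathcal{S}$ with $\mu_1=s\gamma$ is uniquely written $\mW=s\gamma\,\vu\vv\trs$ with $\vd\trs\vu=\vv\trs\ve=1$, that is,
\begin{equation*}
\vu=\vd+\alpha\,(\ve-\rho\,\vd),\qquad \vv=\ve+\beta\,(\vd-\rho\,\ve),\qquad(\alpha,\beta)\in\mathbb{R}^2 .
\end{equation*}
Its moments are $s\gamma\,(s\gamma\,\vv\trs\vu)^{q-1}$. It is therefore a GI if and only if $\vv\trs\vu=1/s$, which reads
\begin{equation}
\rho+(1-\rho^2)\,(\alpha+\beta-\rho\,\alpha\beta)=1/s\ .
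\end{equation}
This is a line if $\rho=0$. Otherwise it is the hyperbola $(1-\rho\alpha)(1-\rho\beta)=(1-\rho/s)/(1-\rho^2)$, which degenerates only at $s=\rho$. As $s$ varies, these curves sweep out a $2$-dimensional manifold. The state is a multiple of $\vu$ and is decoded exactly, so $\vh_t=\overline{y}_t\,\vu$.

\paragraph{Solutions of rank two.}
Let $\mW\in\mathcal{S}$ be a GI of rank two, and put $\vw=\mW(\mW-\gamma)\ve\in V$. If $\vw=\bm{0}$, then $\mW\ve=\gamma\ve$, because $\mW$ is invertible on $V$. If not, the linear forms $\vd\trs$ and $\vd\trs\mW$ both vanish on $V^\perp$ and on $\vw$, since $\mu_2=\gamma\mu_1$ and $\mu_3=\gamma\mu_2$. They are thus proportional, with ratio $\mu_2/\mu_1=\gamma$. We conclude that
\begin{equation}
\mW\ve=\gamma\,\ve\qquad\text{or}\qquad\vd\trs\mW=\gamma\,\vd\trs\ .
\end{equation}
Either equation defines an affine plane in $\mathcal{S}$, all of whose points satisfy $\mu_q=\rho\,\gamma^q$. These are the two other manifolds, and they integrate at the scale $s=\rho$ only.

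\subsection{Case of several channels}
\label{sec:multi}

Assume $s_c\gamma_c\neq 0$ for all $c$. We show that \emph{a linear network of rank $r$ with $\mathcal{L}_T(\mW)=0$ has $r\geq D$, and is a GI as soon as $T\geq r-D+2$.} This duration cannot be reduced (Appendix~\ref{app:examples}).

Equation (\ref{eq:error}) holds for the vectors $\vx_t,\vy_t,\overline{\vy}_t\in\mathbb{R}^D$, with matrix coefficients
\begin{equation*}
(\veps_q)_{c'c}=\vd_{c'}\trs\mW^q\ve_c-\delta_{c,c'}\,s_c\gamma_c^q\ .
\end{equation*}
If $\veps_m$ is the first non-zero one, the error $\veps_m\vx_0$ at time $m-1$ is non-zero with positive probability, so that $m>T$. In any case $\veps_1=\bm{0}$. The $D$ decoders are therefore independent linear forms on the range of $\mW$, and $r\geq D$.

Suppose the network is not a GI. Choose a non-zero column $c$ of $\veps_m$, and use inputs on channel $c$ alone. As before, every non-zero such input produces an error. The other $D-1$ targets are zero, and the outputs at time $T-1$ are correct. Hence $\vh_{T-1}$ lies in the subspace of the range of $\mW$ on which the other $D-1$ decoders vanish, of dimension $r-D+1<T$. Some non-zero input thus brings the network, and with it all the targets, to rest at time $T-1$. Followed by zeros, it produces no error, which is a contradiction. \hfill$\square$

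\section{General activation: case of minimal rank}
\label{sec:nonlinear}

We keep the assumption $s_c\gamma_c\neq0$ and let $f$ be arbitrary. Let $\mB$ and $\mL$ be the $n\times D$ matrices with columns $\vd_c$ and $\mW\ve_c/(s_c\gamma_c)$, and let $\mG=\mathrm{diag}(\gamma_c)$. The proxy losses of \citet{FM} are built on the conditions
\begin{equation}\label{eq:proxy}
\mB\trs f(\mL\vy)=\vy,\qquad \mW f(\mL\vy)=\mL\mG\vy\qquad\text{for all }\vy\in\mathbb{R}^D .
\end{equation}
For linear $f$ they reduce to $\mB\trs\mL=\bm{I}$ and $\mW\mL=\mL\mG$.

\paragraph{The conditions are sufficient.}
We recall the argument of \citep{FM}. By definition, $\vnu_0=\mL\overline{\vy}_0$. If $\vnu_t=\mL\overline{\vy}_t$, the second condition and (\ref{eq:target}) give
\begin{equation*}
\vnu_{t+1}=\mL\mG\overline{\vy}_t+\sum_c x_{c,t+1}\mW\ve_c=\mL\overline{\vy}_{t+1}\ .
\end{equation*}
The first condition then gives $\vy_t=\overline{\vy}_t$ at all times. The state $\vh_t=f(\mL\overline{\vy}_t)$ lies on a $D$-dimensional manifold, on which the integrals serve as coordinates.

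\paragraph{At rank $D$ they are necessary.}
Assume that $f$ is continuous and that $(\vx_0,\vx_1)$ has full support, as Gaussian white noise does. We show that \emph{if $\mW$ has rank at most $D$ and $\mathcal{L}_2(\mW)=0$, then (\ref{eq:proxy}) holds, so that $\mW$ is a GI.}

By continuity, the outputs at times $0$ and $1$ are correct on all inputs. At time $0$ this is the first condition, since $\overline{\vy}_0$ ranges over $\mathbb{R}^D$. That condition makes $\mL$ injective, so its columns form a basis of the range of $\mW$. Now take $\vx_1=\bm{0}$. The current $\vnu_1=\mW f(\mL\overline{\vy}_0)$ equals $\mL\vy'$ for some $\vy'$. By the first condition the output is $\vy'$, while the target is $\mG\overline{\vy}_0$. This gives the second condition. \hfill$\square$

\section{Conclusion and perspectives}
\label{sec:conclusion}

\paragraph{Summary.}
A linear network whose rank is smaller than the epoch duration must forget some non-zero input within an epoch. If it fits the data, the ideal integrator forgets the same input, and agreement on that single trajectory forces agreement on all of them. This proves the characterization of generalizing integrators for all weight matrices, and with the optimal duration for any number of channels.

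\paragraph{Limitations and open questions.}
Our results concern exact zeros of the loss. They do not address the convergence of training, or the numerical observations of \citet{FM} on approximately low-rank networks. In particular, a bounded activation such as the sigmoid cannot satisfy (\ref{eq:proxy}) on the whole of $\mathbb{R}^D$. A quantitative version of Section~\ref{sec:nonlinear}, for a small loss and a bounded range of integrals, would be needed to account for that case.

\appendix

\section{Existence of solutions and optimality of the duration}
\label{app:examples}

\paragraph{The minimum of the loss is zero.}
Let $f$ be linear, $D=1$ and $n\geq2$. The affine hyperplane $\vd\trs\vu=1$ contains a vector $\vu$ that is not parallel to $\ve$. Choose $\vv$ with $\vv\trs\ve=s\gamma$ and $\vv\trs\vu=\gamma$. Then $\mW=\vu\vv\trs$ has moments $s\gamma^q$, and is a GI.

\paragraph{Shorter epochs do not suffice.}
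Let $s\gamma\neq0$, and take $T$ distinct real numbers $\lambda_i\notin\{0,\gamma\}$. Put $\mW=\mathrm{diag}(\lambda_1,\dots,\lambda_T)$ and $\ve=(1,\dots,1)\trs$. Let $\vd$ solve the invertible Vandermonde system
\begin{equation*}
\sum_i d_i\lambda_i^q=s\gamma^q,\qquad q=1,\dots,T .
\end{equation*}
Then $\mathcal{L}_T(\mW)=0$ and $r=T$, but (\ref{eq:spectral}) fails at $\lambda=\gamma$. For $D$ channels, add for each further channel $c$ one isolated neuron with self-weight $\gamma_c$, input weight $1$ and output weight $s_c$. The resulting network has zero loss at $T=r-D+1$ and is not a GI.

\section{Spectral conditions for non-diagonalizable matrices}
\label{app:jordan}

The equivalence between zero loss and generalization was proved above for every $\mW$. In \citep{FM}, non-diagonalizable matrices are addressed by a density remark. A small perturbation need not keep the loss at zero, however, and the spectral conditions do acquire extra terms.

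Let $\bm{\Pi}_\lambda$ be the spectral projector onto the generalized eigenspace of $\lambda$, equal to zero if $\lambda$ is not an eigenvalue. Since $\mW-\lambda$ is nilpotent on that space, (\ref{eq:series}) is replaced by the finite sum
\begin{equation*}
\sum_{q\geq1}\epsilon_q\,z^{-q}
=\vd\trs\mW(z-\mW)^{-1}\ve-\frac{s\gamma}{z-\gamma}
=\sum_{\lambda}\sum_{k\geq0}\frac{\vd\trs\mW(\mW-\lambda)^k\bm{\Pi}_\lambda\ve}{(z-\lambda)^{k+1}}-\frac{s\gamma}{z-\gamma}\ .
\end{equation*}
By uniqueness of partial fractions, $\mW$ is a GI if and only if
\begin{equation}
\vd\trs\mW(\mW-\lambda)^k\,\bm{\Pi}_\lambda\,\ve=s\gamma\;\delta_{\lambda,\gamma}\,\delta_{k,0}
\qquad\text{for all }\lambda\in\mathbb{C},\ k\geq0\ .
\end{equation}
The conditions with $k\geq1$ cannot be dropped. For $\gamma\neq0$, take
\begin{equation*}
\mW=\begin{pmatrix}\gamma&1\\0&\gamma\end{pmatrix},\qquad
\ve=\begin{pmatrix}0\\1\end{pmatrix},\qquad
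\vd=\begin{pmatrix}1\\s\end{pmatrix}.
\end{equation*}
The only eigenvalue is $\gamma$, and it carries the weight $\vd\trs\bm{\Pi}_\gamma\ve=s$, as (\ref{eq:spectral}) requires. Yet $\mu_q=s\gamma^q+q\gamma^{q-1}$, so this network is not a GI.

\end{document}
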